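# Equal Shortlists and Hire Diversity: A Short Proof with a Sharp Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parasurama and Ipeirotis (2025) state that, when a screening algorithm shortlists men and women in equal numbers, the female share of hires falls as the algorithm's scores become more correlated with the hiring manager's. We give a three-step proof that reduces the claim to the monotonicity of exp and cosh. The proof also reveals a necessary hypothesis. With a fixed hiring threshold, the claim holds if and only if that threshold is at least the average of the two screening thresholds. With a fixed number of hires, it always holds. The same calculation gives a short proof of their result on hire quality within each group.

## 1 Introduction

Many employers try to diversify their hires by balancing the shortlist and leaving the final choice to a manager. Parasurama and Ipeirotis (2025), hereafter PI, study this policy in a two-stage Gaussian model. Their main result, Proposition 1, is that the female share of hires $p_h$ decreases in the correlation $\theta$ between the screening score and the manager's score.

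PI's seven-step argument holds the hiring threshold fixed. It differentiates the probability of being hired given the screening score, and compares averages of this derivative over the two shortlists. The comparison assumes that the derivative increases with the screening score. For $\theta>0$ it does not, since it is positive at high scores and tends to zero. In fact, the conclusion fails for low hiring thresholds, so a complete proof must also determine where it is true.

**Our Contributions.** We prove the result for every choice of fixed thresholds at which it is true, and show that it fails for all others. The proof writes one ratio as an integral and compares two integrands pointwise. It needs no conditional distributions, tail estimates or correlation inequalities. We also prove the result without restriction when the firm fixes the number of hires. As a by-product, we shorten PI's analysis of hire quality.

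Section 2 credits earlier work, Section 3 states the model and results, and Section 4 discusses their scope. Appendix A contains the proofs.

## 2 Related Work

The closest work is PI. The model, the claims, and the reduction to comparing the two groups' relative growth rates in $\theta$ are theirs. Their later paper (Parasurama and Ipeirotis, 2026) uses the same Gaussian pipeline, with fixed cutoffs and with a fixed quota, to ask when screening lowers the quality of those selected. Castera, Loiseau and Pradelski (2025) and Kumar and Vishnoi (2025) study how correlated evaluations affect group outcomes in matching markets. We know of no earlier complete proof of PI's Proposition 1, or of the condition under which it holds.

Our tools are classical. The derivative of a normal tail probability in the correlation is given by Plackett's (1954) identity, which PI use for their Propositions 2 and 3. The multivariate Mills ratio, and its treatment by shifting to the positive orthant, go back at least to Savage (1962). Symmetrizing over an exchange of coordinates is a standard device in majorization theory (Marshall and Olkin, 1979). Our formula for truncated means follows Tallis (1961). What we add is the observation that the symmetrized Mills ratio settles the diversity question by inspection.

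## 3 Theoretical Framework and Implications

### 3.1 Model Setup

Women form a share $p_a\in(0,\tfrac12)$ of applicants. In both groups, the screening score $Q^S$ and the manager's score $Q^H$ are standard bivariate normal with correlation $\theta\in[0,1)$. Write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail, and let

$$L(x,y)=\Pr(Q^S>x,\ Q^H>y).$$

**Two-Stage Hiring Process.**

1. *Screening.* Women are shortlisted if $Q^S>\tau_f$, and men if $Q^S>\tau_m$. Equal selection means $p_a\bar\Phi(\tau_f)=(1-p_a)\bar\Phi(\tau_m)$, so $\tau_f<\tau_m$.
2. *Hiring.* A shortlisted applicant of either gender is hired if $Q^H>\tau^H$.

The share of applicants hired and the female share of hires are

$$T=p_aL(\tau_f,\tau^H)+(1-p_a)L(\tau_m,\tau^H),\qquad p_h=\frac{p_aL(\tau_f,\tau^H)}{T}.$$

The screening thresholds stay fixed as $\theta$ varies. At the second stage, one can fix $\tau^H$, as PI's proof does. One can instead fix $T$ at a positive value below the shortlisted share and let $\tau^H$ adjust. This is in the spirit of PI's empirical section, which sets thresholds from observed pool sizes. We treat both cases.

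### 3.2 Theoretical results

#### 3.2.1 Effects on hire diversity

> **Proposition 1.** Assume equal selection.
>
> **(a)** If $\tau^H$ is fixed and $\tau^H\ge(\tau_f+\tau_m)/2$, then $dp_h/d\theta<0$ for all $\theta\in[0,1)$.
>
> **(b)** If $\tau^H$ is fixed and $\tau^H<(\tau_f+\tau_m)/2$, then $dp_h/d\theta>0$ for all $\theta$ sufficiently close to $1$.
>
> **(c)** If $T$ is fixed, then $dp_h/d\theta<0$ for all $\theta\in[0,1)$.

**Corollary.** *Fix $\tau^H$. At $\theta=0$ we have $p_h=\frac12$. At $\theta=1$ we have $p_h=p_a$ if and only if $\tau^H\ge\tau_m$. In that case $p_h$ falls strictly from $\frac12$ to $p_a$ on $[0,1]$.*

PI's corollary asserts that $p_h=p_a$ at $\theta=1$. It therefore presupposes $\tau^H\ge\tau_m$, and part (a) covers this whole range and more. Part (b) shows that the hypothesis of (a) cannot be weakened.

The proof is in Appendix A.2, and its idea is as follows. Each group's hires occupy a quadrant of the score plane. Raising $\theta$ adds probability to a quadrant at a rate equal to the density at its corner. Relative to the probability already there, this gain is larger when the corner lies further up the diagonal, and when it lies closer to the diagonal. The men's corner $(\tau_m,\tau^H)$ is always further up than the women's. It is at least as close to the diagonal exactly when $\tau^H\ge(\tau_f+\tau_m)/2$.

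To see why some condition is needed, take $\tau^H\le\tau_f$. At $\theta=1$ the manager then hires the entire shortlist, so $p_h$ returns to $\frac12$.

#### 3.2.2 Effects on hire quality

Let true quality $Q$ be standard normal and jointly Gaussian with the scores. Its correlations with $Q^S$ and $Q^H$ are fixed numbers $\theta^S,\theta^H>0$. In this subsection, $\theta\in[0,1)$ ranges over the values that give a valid covariance matrix.

> **Proposition 2.** For fixed thresholds $x$ and $y$, let $q(\theta)=E[Q\mid Q^S>x,\ Q^H>y]$. Then $q'(\theta)<0$ whenever $\theta\le\min\{\theta^S/\theta^H,\theta^H/\theta^S\}$. If $\theta=0$ is feasible, it is the unique maximizer of $q$.

This is PI's Proposition 3 for one group. PI extend it to all hires by averaging over the two groups, but the weights in that average depend on $\theta$. Appendix A.3 proves Proposition 2 and shows that the extension can fail.

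## 4 Discussion and Conclusion

PI's conclusion about diversity holds for every firm in the model that fills a fixed number of positions. For a firm with a fixed hiring standard, it holds exactly when that standard reaches the midpoint of the screening thresholds. For example, if $p_a=0.3$ and 15% of applicants are shortlisted, then $\tau_f\approx0.67$ and $\tau_m\approx1.24$, and the midpoint is about $0.96$.

**Limitations and Future Directions.** Like PI's Proposition 1, our results concern population shares when both groups have the same Gaussian score distribution. Finite pools and unequal distributions need separate arguments. Below the midpoint we show that monotonicity fails, but we do not describe the full shape of $p_h$.

## Appendix A: Proofs

### A.1 Setup, Definitions, and Key Identities

The density of $(Q^S,Q^H)$ is

$$\phi_2(x,y)=\frac1{2\pi\sqrt{1-\theta^2}}\exp\left(-\frac{(x+y)^2}{4(1+\theta)}-\frac{(x-y)^2}{4(1-\theta)}\right).\tag{1}$$

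Direct differentiation gives $\partial_\theta\phi_2=\partial_x\partial_y\phi_2$. Integrating over a quadrant gives Plackett's identity,

$$\partial_\theta L(x,y)=\phi_2(x,y).\tag{2}$$

The *Mills ratio* is $R=L/\phi_2>0$. All integrands below have Gaussian decay, locally uniformly in $x$, $y$ and $\theta\in(-1,1)$, so we may differentiate under the integral sign.

### A.2 Proof of Proposition 1

Write $y=\tau^H$.

**Part (a).**

1. **Differentiate the odds.** The odds $p_h/(1-p_h)$ are a constant multiple of $L(\tau_f,y)/L(\tau_m,y)$. By (2),
$$\frac{d}{d\theta}\log\frac{p_h}{1-p_h}=\frac1{R(\tau_f,y)}-\frac1{R(\tau_m,y)}.\tag{3}$$

2. **Shift and symmetrize.** Put $K(u,v)=\phi_2(u,v)/\phi_2(0,0)$. Expanding the squares in (1) gives
$$R(x,y)=\iint_{u,v>0}\frac{\phi_2(x+u,y+v)}{\phi_2(x,y)}\,du\,dv=\iint_{u,v>0}K(u,v)\,e^{-\frac{(x+y)(u+v)}{2(1+\theta)}}\,e^{-\frac{(x-y)(u-v)}{2(1-\theta)}}\,du\,dv.\tag{4}$$
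Exchanging $u$ and $v$ changes only the sign of the last exponent. Averaging the two forms gives
$$\boxed{R(x,y)=\iint_{u,v>0}K(u,v)\,e^{-\frac{(x+y)(u+v)}{2(1+\theta)}}\,\cosh\frac{(x-y)(u-v)}{2(1-\theta)}\,du\,dv.}$$

3. **Compare the integrands.** Replace $x=\tau_f$ by $x=\tau_m$. The exponential strictly decreases, because $\tau_f<\tau_m$. The cosh does not increase, because $y\ge(\tau_f+\tau_m)/2$ means $|\tau_m-y|\le|\tau_f-y|$. Hence $R(\tau_f,y)>R(\tau_m,y)$, and (3) is negative. ∎

**Part (b).** Now $|\tau_m-y|>|\tau_f-y|$, so (1) gives $\phi_2(\tau_m,y)/\phi_2(\tau_f,y)\to0$ as $\theta\to1$. Also $L(\tau_f,y)\le1$, while by (2), $L(\tau_m,y)$ is at least its positive value at $\theta=0$. Therefore $R(\tau_f,y)/R(\tau_m,y)\to0$, and (3) is positive for $\theta$ near $1$. ∎

**Part (c).** As $y$ runs over $\mathbb R$, $T$ falls from the shortlisted share to $0$, with $\partial_yT<0$. Fixing $T$ thus defines a differentiable function $y(\theta)$. By (2) and the chain rule,

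$$\frac d{d\theta}L(x,y(\theta))=\phi_2(x,y)\,\bigl[1-y'(\theta)\,r(x)\bigr],$$

where

$$r(x)=\int_0^\infty\frac{\phi_2(x+u,y)}{\phi_2(x,y)}\,du=\int_0^\infty K(u,0)\,e^{-\frac{(x-\theta y)u}{1-\theta^2}}\,du$$

is positive and strictly decreasing in $x$.

Since $T$ is constant, the brackets at $x=\tau_f$ and $x=\tau_m$ have a positively weighted sum equal to zero. This forces $y'>0$. The bracket at $\tau_f$ is then strictly the smaller of the two, so it is negative. Female hires fall while $T$ is unchanged, and $dp_h/d\theta<0$. ∎

**Proof of the Corollary.** At $\theta=0$ we have $L(x,y)=\bar\Phi(x)\bar\Phi(y)$, so equal selection gives $p_h=\frac12$. As $\theta\to1$, $L(x,y)$ tends to $\bar\Phi(\max\{x,y\})$, its value at $\theta=1$. Thus $p_h=p_a$ at $\theta=1$ exactly when $\max\{\tau_f,y\}=\max\{\tau_m,y\}$, that is, when $y\ge\tau_m$. Part (a) and continuity then give strict decrease on $[0,1]$. ∎

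### A.3 Proof of Proposition 2

Let $D=\theta^S\partial_x+\theta^H\partial_y$ and $\lambda=\phi/\bar\Phi$.

1. **Express quality through $L$.** Weighting the Gaussian law by $e^{tQ-t^2/2}$ shifts the means of the scores by $(t\theta^S,t\theta^H)$. Hence
$$E\bigl[e^{tQ-t^2/2}\,\mathbf 1\{Q^S>x,\ Q^H>y\}\bigr]=L(x-t\theta^S,\ y-t\theta^H).$$
Differentiating at $t=0$ gives $q=-D\log L$. By (2), $q'=-D(1/R)=(DR)/R^2$.

2. **Sign of the derivative.** Applying $D$ multiplies the integrand in (4) by
$$-\frac{(\theta^S-\theta\theta^H)u+(\theta^H-\theta\theta^S)v}{1-\theta^2}.$$
In the stated range, both coefficients in the numerator are nonnegative, and their sum $(1-\theta)(\theta^S+\theta^H)$ is positive. So $DR<0$ and $q'<0$.

3. **Global maximum.** This step is PI's argument, condensed. For $\theta>0$, the probability $\Pr(Q^H>y\mid Q^S=s)=\bar\Phi\bigl((y-\theta s)/\sqrt{1-\theta^2}\bigr)$ strictly increases in $s$. Therefore
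$$-\partial_x\log L=\lambda(x)\,\frac{\Pr(Q^H>y\mid Q^S=x)}{\Pr(Q^H>y\mid Q^S>x)}<\lambda(x).$$
Likewise $-\partial_y\log L<\lambda(y)$. Thus $q(\theta)<\theta^S\lambda(x)+\theta^H\lambda(y)=q(0)$. ∎

**Pooled quality can increase.** The mean quality of all hires is $p_hq_f+(1-p_h)q_m$, where $q_f$ and $q_m$ use $x=\tau_f$ and $x=\tau_m$. Take $\theta^S=\theta^H=\frac12$, which makes every $\theta\in[0,1)$ feasible. Set $\tau_m=\tau^H=2$, and let $p_a$ be determined from $\tau_f<2$ by equal selection.

At $\theta=0$ we have $p_h=\frac12$ and $1/R=\lambda(x)\lambda(y)$. Also $\lambda'(x)=\lambda(x)(\lambda(x)-x)$. Put $\ell=\lambda(2)\approx2.373$ and let $\tau_f\to-\infty$. Equation (3) and Step 1 give, at $\theta=0$,

$$p_h'\to-\frac{\ell^2}4,\qquad q_f-q_m\to-\frac\ell2,\qquad q_f'\to0,\qquad q_m'=-\ell^2(\ell-2).$$

The derivative of pooled quality, $p_h'(q_f-q_m)+\frac12(q_f'+q_m')$, therefore tends to $\ell^2(8-3\ell)/8>0$. So for sufficiently low $\tau_f$, pooled quality initially rises with $\theta$, although it falls within each group.
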